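# The Limit of the Eltved–Burer Cuts for an Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eltved and Burer strengthen the semidefinite relaxation of nonconvex quadratic programming over $\{x: r\le\|x\|\le R,\ \|x-c\|\le b^Tx-a\}$ with cuts whose multipliers are certified by the current relaxation. For strictly feasible instances of dimension $n\ge2$, we determine when infinitely many rounds of these cuts reach the lifted convex hull. Starting from the Shor relaxation with the Kronecker constraint, or with the stronger Lorentz separability constraint, the cuts turn an inexact description into an exact one in just one case: a sector of the planar disc with opening angle at most $\pi/2$. This disproves the first conjecture of Eltved and Burer for every obtuse sector. We also prove their second conjecture, on the quarter disc. For $r=0$, we give a formula for the limiting relaxation and show that every cut is redundant once $\|c\|\ge R$. For $r>0$, we construct instances whose limiting gap is an arbitrarily large multiple of the range of the objective.

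## 1 Introduction

The *trust region subproblem* asks for the minimum of a quadratic function on a ball. It is the basic example of a nonconvex problem with an exact semidefinite programming (SDP) relaxation, but exactness is usually lost when constraints are added. Eltved and Burer [7] studied the extension
$$
\min\ \{x^THx+2g^Tx:\ r\le\|x\|\le R,\ \ \|x-c\|\le b^Tx-a\}.\tag{1}
$$
They introduced a family of cuts that includes the optimal power flow inequalities of Chen, Atamtürk and Oren [6]. Our subject is how far these cuts can go.

We scale so that $R=1$ and use $z$ as the argument of polynomials. Put $\sigma(z):=b^Tz-a$ and
$$
B:=\{z:\|z\|\le1\},\qquad K:=\{z:\|z-c\|\le\sigma(z)\},\qquad C:=B\cap K.
$$
The feasible set is $\mathcal F:=\{z\in C:\|z\|\ge r\}$. **Throughout, $n\ge2$, and some $\hat x$ satisfies $r<\|\hat x\|<1$ and $\|\hat x-c\|<\sigma(\hat x)$.** In particular, $\operatorname{int}K=\{z:\|z-c\|<\sigma(z)\}$.

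Relaxations of (1) live in the space of pairs $Y=(x,X)$ with $X$ symmetric. The linearization of a quadratic $f(z)=z^THz+2g^Tz+f_0$ is
$$
Y[f]:=H\bullet X+2g^Tx+f_0,
$$
and we apply it entrywise to vectors and matrices. Write $\delta_z:=(z,zz^T)$ and $\mathcal G(S):=\operatorname{conv}\{\delta_z:z\in S\}$. A closed convex relaxation is exact for all objectives if and only if it equals $\mathcal G:=\mathcal G(\mathcal F)$. With $Q_B:=1-\|z\|^2$ and $Q_K:=\sigma^2-\|z-c\|^2$, the Shor relaxation is
$$
\mathcal R_{\rm shor}:=\{Y:\ X\succeq xx^T,\ r^2\le\operatorname{tr}X\le1,\ Y[Q_K]\ge0,\ Y[\sigma]\ge0\}.
$$

Three known constraints couple $B$ and $K$. Let SOC denote the second-order cone in $\mathbb R^{n+1}$, and set
$$
u(z):=(1,z),\qquad v(z):=(\sigma(z),z-c),\qquad M(Y):=Y[uv^T].
$$
Let SEP be the closed convex cone generated by the matrices $st^T$ with $s,t\in\mathrm{SOC}$. Its dual LOP consists of the matrices that map SOC into itself.

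- The set $\mathcal R_{\rm lop}$ is defined by $M(Y)\in\mathrm{LOP}$. These are the SOCRLT constraints [3, 12] for the two cones.
- The set $\mathcal R_{\rm ksoc}$ is defined by Anstreicher's constraint [1], which requires the linearized Kronecker product of the arrow matrices of $u$ and $v$ to be positive semidefinite.
- The set $\mathcal R_{\rm sep}$ is defined by $M(Y)\in\mathrm{SEP}$. Burer and Anstreicher [4] recently proposed this constraint, using Hildebrand's semidefinite description of LOP [8].

We have $\mathcal R_{\rm sep}\subseteq\mathcal R_{\rm ksoc}\subseteq\mathcal R_{\rm lop}$. The first inclusion holds because the Kronecker matrix is linear in $M(Y)$ and positive semidefinite on the generators of SEP. The second follows by evaluating its quadratic form at $(1,s)\otimes(1,t)$ for unit vectors $s,t$.

Each cut of [7] is built from multipliers that must be nonnegative on $\mathcal F$. The separation routine uses the current relaxation to certify their nonnegativity, so new cuts can certify new multipliers. Eltved and Burer call this *bootstrapping*. They made two conjectures on the basis of their experiments:

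- Their Conjecture 1 says that $\mathcal R_{\rm shor}\cap\mathcal R_{\rm ksoc}$ together with the cuts equals $\mathcal G$ for every planar sector $\{z:\|z\|\le1,\ \|z\|\le b^Tz\}$.
- Their Conjecture 2 says that an explicit subfamily of the cuts suffices for the quarter disc.

We identify every instance of (1) on which the bootstrap converges to $\mathcal G$. It does so only when the starting relaxation already equals $\mathcal G$, or when $\mathcal F$ is a sector of the disc with opening angle at most $\pi/2$. For $n\ge3$, it does so only when the Shor relaxation alone equals $\mathcal G$. Starting from $\mathcal R_{\rm shor}\cap\mathcal R_{\rm sep}$ changes neither statement. In particular, Conjecture 1 holds exactly when $\|b\|\le\sqrt2$. We also prove Conjecture 2.

**Example 1.** The problem
$$
\min\ \{2x_1+19x_2-2x_1^2+5x_1x_2-17x_2^2:\ \|x\|\le1,\ \|x\|\le x_1+3x_2\}
$$
has optimal value $0$. The point
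$$
x=\begin{pmatrix}0.54\\0.20\end{pmatrix},\qquad X=\begin{pmatrix}0.79&-0.12\\-0.12&0.16\end{pmatrix}
$$
has objective value $-0.02$, lies in $\mathcal R_{\rm shor}\cap\mathcal R_{\rm sep}$, and satisfies every cut of every round. The decimals are exact, and we verify the claims in Section 3.1.

The closest earlier results give exact formulations with additional variables. Kelly, Ouyang and Yang [9] obtained disjunctive formulations for two balls and for the case $r=0$, $c=0$. Burer [2] obtained lifted formulations for the same sets, and Kılınç-Karzan and Sun [10] compared his relaxation for balls with the Kronecker constraint. So $\mathcal G$ is known to be tractable for sectors, but those results do not say whether the cuts of [7] reach it. Numerical failures of the cuts on other feasible sets are reported in [2, 7]. To our knowledge, no limit on the full bootstrap has been proved before.

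Section 2 identifies the points that survive every round. Section 3 treats planar wedges and settles the two conjectures, and Section 4 completes the classification. Section 5 shows how much of the gap can remain, and Section 6 concludes.

## 2 The Limit of the Bootstrap

It is convenient to name a weak and a strong relaxation of $\mathcal G(C)$:
$$
\mathcal W:=\{Y\in\mathcal R_{\rm lop}:X\succeq xx^T,\ Y[Q_B]\ge0,\ Y[Q_K]\ge0\},\qquad \mathcal S:=\mathcal W\cap\mathcal R_{\rm sep}.
$$
Both imply $Y[\sigma]\ge0$. As the starting relaxation, we allow any closed convex set $\mathcal R_0$ with
$$
\mathcal S\cap\{\operatorname{tr}X\ge r^2\}\ \subseteq\ \mathcal R_0\ \subseteq\ \mathcal W\cap\{\operatorname{tr}X\ge r^2\}.\tag{2}
$$
This covers $\mathcal R_{\rm shor}$ intersected with any of the three constraints above.

We use two standard facts. The first is due to Sturm and Zhang [12].

**Fact A.** If $Q$ is a strictly concave quadratic that is positive somewhere, then $\mathcal G(\{Q\ge0\})=\{Y:X\succeq xx^T,\ Y[Q]\ge0\}$. If $h$ is affine and positive somewhere on $B$, then
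$$
\mathcal G(B\cap\{h\ge0\})=\{Y:X\succeq xx^T,\ \operatorname{tr}X\le1,\ Y[hu]\in\mathrm{SOC}\}.
$$

**Fact B.** If $N\in\mathrm{LOP}$ and $s^TNt=0$ for some $s,t\in\operatorname{int}\mathrm{SOC}$, then $N=0$.

For Fact B, note that $Nt\in\mathrm{SOC}$ is orthogonal to $s$ and hence zero. Then $N(t\pm\varepsilon y)=\pm\varepsilon Ny$ lies in SOC for every $y$ and small $\varepsilon$, so $Ny=0$.

### 2.1 The cuts

Fix $\rho\ge0$ such that $r\,c^Tz\le\rho\|z\|^2$ on $\mathcal F$, taking $\rho=0$ if $r=0$. This constant is called $[c]_{\max}$ in [7]. Define
$$
d_0:=\sigma+c^Tz,\qquad d_r:=(1+r)\sigma+c^Tz-r+\rho,\qquad D:=\{d_0,d_r\}.
$$

**Lemma 1.** *Each $d\in D$ satisfies $d(z)\ge\|z\|^2$ on $\mathcal F$. The inequality is strict at $z\in\mathcal F$ in each of these cases:*

*(a) $z\in\operatorname{int}K$;*

*(b) $z\ne c$ and $r<\|z\|<1$;*

*(c) $z$ and $c$ are linearly independent.*

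*Proof.* If $z=0$, then $r=0$ and $d(0)=\sigma(0)$, and the claim is clear. Otherwise, let $t\in\{0,r\}$, $\rho_0:=0$, $\rho_r:=\rho$ and $k:=1+t\|z\|^{-2}$. Then
$$
d_t(z)-\|z\|^2=\big[(1+t)\sigma(z)-k\,z^T(z-c)\big]+\big[\rho_t-t\|z\|^{-2}c^Tz\big].
$$
The second bracket is nonnegative. Since $1+t-k\|z\|=(1-\|z\|)(\|z\|-t)/\|z\|$, we also have
$$
(1+t)\sigma(z)\ \ge\ (1+t)\|z-c\|\ \ge\ k\|z\|\|z-c\|\ \ge\ k\,z^T(z-c).
$$
Conditions (a), (b) and (c) make the first, second and third inequality strict, respectively. ∎

Let $q$ be quadratic, $l$ affine and $m\ge0$. After like terms are collected, the cuts of [7, Theorem 1 and Corollary 1] read
$$
Y[q+l\,d]\ \ge\ m\operatorname{tr}X,\qquad d\in D.\tag{3}
$$
The corollary in [7] has $d_0+\rho$ in place of $d_0$. Our version is at least as strong, and the two agree when $r=0$. The cut is valid for $\mathcal G$ when $q$, $l$ and $q+l-m$ are nonnegative on $\mathcal F$, because
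$$
q+ld-m\|z\|^2=q\,Q_B+l\,(d-\|z\|^2)+(q+l-m)\|z\|^2.
$$

We say that a set $\mathcal R$ *certifies* $(q,l,m)$ if $Y[q]$, $Y[l]$ and $Y[q+l-m]$ are nonnegative for all $Y\in\mathcal R$. This is the dual-cone condition in the separation problem of [7, Section 4]. Without a certification requirement, the choice $l=0$, $m=0$ would give every valid inequality, and Conjecture 1 would be vacuous.

Let $\mathcal R_{k+1}$ consist of the points of $\mathcal R_k$ that satisfy all cuts (3) certified by $\mathcal R_k$, and put
$$
\mathcal R_\infty:=\bigcap_{k\ge0}\mathcal R_k.
$$
These sets are compact and convex, and they contain $\mathcal G$. By induction, the $k$th cut generated by the algorithm of [7] is valid for $\mathcal R_k$, whether it starts from $\mathcal R_0$ or from a weaker relaxation. Thus every relaxation produced by that algorithm contains $\mathcal R_\infty$.

We also need the familiar fact that the starting relaxation implies all products of linear inequalities valid for $C$.

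**Lemma 2.** *If $Y\in\mathcal W$, then $Y[ll']\ge0$ for all affine $l,l'$ that are nonnegative on $C$. In particular, $x\in C$.*

*Proof.* By conic duality and strict feasibility, each of $l,l'$ has the form $s^Tu+t^Tv$ with $s,t\in\mathrm{SOC}$. The mixed products have nonnegative linearization because $M(Y)\in\mathrm{LOP}$.

The other products are nonnegative combinations of terms $(w_0+s^Tw)(w_0+t^Tw)$, where $(w_0,w)$ is $u$ or $v$ and $s,t$ are now unit vectors in $\mathbb R^n$. Choose orthonormal coordinates with $s=(\alpha,\beta,0,\dots)$ and $t=(\alpha,-\beta,0,\dots)$. Such a term then equals
$$
(\alpha w_0+w_1)^2+\beta^2(w_0^2-w_1^2-w_2^2),
$$
which is a sum of squares plus $\beta^2Q_B$ or $\beta^2Q_K$. Taking $l'=1$ gives the last claim. ∎

### 2.2 Stable points

Let $\widehat{\mathcal F}$ be the convex cone generated by $u(\mathcal F)$, and define
$$
\Phi_d(Y):=Y[d\,u]-(\operatorname{tr}X)\,u(x).
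$$
We call $Y$ *stable* if $\Phi_d(Y)\in\widehat{\mathcal F}$ for each $d\in D$, and *strictly stable* if these vectors lie in the interior of $\widehat{\mathcal F}$. Stability is equivalent to
$$
Y[ld]\ \ge\ l(x)\operatorname{tr}X\quad\text{for all $d\in D$ and all affine $l$ that are nonnegative on $\mathcal F$.}\tag{4}
$$
This condition does not refer to any relaxation, so it can be reused in every round.

**Theorem 1.** *The set $\mathcal R_\infty$ contains the convex hull of the stable points of $\mathcal R_0$. If $r=0$, the two sets are equal.*

*Proof.* Let $Y\in\mathcal R_k$ be stable, and put $\tau:=\operatorname{tr}X\in[0,1]$. Suppose $\mathcal R_k$ certifies $(q,l,m)$. Then $l\ge0$ on $\mathcal F$, so
$$
Y[q+ld]-m\tau=(1-\tau)Y[q]+\tau Y[q+l-m]+\big(Y[ld]-\tau l(x)\big)\ \ge\ 0.
$$
Hence $Y\in\mathcal R_{k+1}$. The first claim follows by induction and convexity.

Now let $r=0$, and let $\bar Y=(\bar x,\bar X)$ be an exposed point of $\mathcal R_\infty$. Choose a quadratic $f$ such that $Y[f]\ge0$ on $\mathcal R_\infty$, with equality exactly at $\bar Y$. Let $l$ be affine and nonnegative on $\mathcal F=C$. Lemma 2 gives $Y[l]\ge0$ on $\mathcal R_0$. For $\varepsilon,\mu>0$, set
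$$
m:=l(\bar x),\qquad q:=\varepsilon+\mu f.
$$
The compact set $\{Y\in\mathcal R_\infty:Y[l]\le m-\varepsilon\}$ does not contain $\bar Y$. So for large $\mu$, both $Y[q]$ and $Y[q+l-m]$ are positive on $\mathcal R_\infty$. By compactness they are positive on some $\mathcal R_k$, which therefore certifies $(q,l,m)$. At $\bar Y$, the resulting cut says
$$
\varepsilon+\bar Y[ld]\ge l(\bar x)\operatorname{tr}\bar X.
$$
Letting $\varepsilon\to0$ shows that $\bar Y$ is stable.

A compact convex set is the closed convex hull of its exposed points [11, Theorem 18.7]. The stable points of $\mathcal R_0$ form a compact set, so their convex hull is closed and contains $\mathcal R_\infty$. ∎

When $r=0$, stability is explicit. With $\varphi_0:=(b+c)^Tx-a-\operatorname{tr}X$ and $\varphi:=X(b+c)-(a+\operatorname{tr}X)x$, it means
$$
\|\varphi\|\le\varphi_0,\qquad\|\varphi-\varphi_0c\|\le b^T\varphi-a\varphi_0.
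$$

### 2.3 Tests for inexactness

Near a strictly stable point, the cuts remove nothing. Any defect of the starting relaxation there is permanent.

**Lemma 3.** *Let $Y_0\in\mathcal G$ be strictly stable, with $\operatorname{tr}X_0>r^2$. Then every point of $\mathcal S$ sufficiently close to $Y_0$ lies in $\mathcal R_\infty$. Moreover, $\mathcal R_\infty\ne\mathcal G$ if some quadratic $f$, nonnegative on $\mathcal F$, satisfies $Y_0[f]=0$ and $Y_1[f]<0$ for some $Y_1\in\mathcal S$.*

*Proof.* Strict stability and $\operatorname{tr}X>r^2$ are open conditions, so the first claim follows from (2) and Theorem 1. For small $\varepsilon>0$, the point $(1-\varepsilon)Y_0+\varepsilon Y_1$ then lies in $\mathcal R_\infty$ and violates $Y[f]\ge0$. ∎

The next two lemmas supply $Y_0$ and $Y_1$. For a unit vector $P$, write $l_P(z):=1-P^Tz$.

**Lemma 4.** *Let $P,P'\in\mathcal F$ be distinct, with $\|P\|>r$. Suppose that $d(P)$ and $d(P')$ exceed $\|P'\|^2$ for each $d\in D$, and that the points of the open segment $(P',P)$ near $P'$ lie in $\operatorname{int}\mathcal F$. Then for small $w>0$, the point $Y_0:=(1-w)\delta_{P'}+w\delta_P$ is strictly stable and has $\operatorname{tr}X_0>r^2$.*

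*Proof.* The trace $\tau$ exceeds $r^2$ and tends to $\|P'\|^2$ as $w\to0$. We have
$$
\Phi_d(Y_0)=(1-w)\big(d(P')-\tau\big)u(P')+w\big(d(P)-\tau\big)u(P).
$$
For small $w$ both coefficients are positive, and the ratio of the second to the first tends to zero. So $\Phi_d(Y_0)$ is a positive multiple of $u(y)$ for some $y\in\operatorname{int}\mathcal F$. ∎

**Lemma 5.** *Let $f$ be a quadratic that vanishes at $P\in\partial B\cap\operatorname{int}K$ and at $P'\in K\cap\operatorname{int}B$. If $f$ is negative somewhere on the hyperplane $\{l_P=0\}$, then $Y_1[f]<0$ for some $Y_1\in\mathcal S$.*

*Proof.* Suppose instead that $Y[f]\ge0$ on $\mathcal S$. Let $\bar Y$ be the average of $\delta_z$ over a ball in $\operatorname{int}C$. By Fact B, $N\bullet M(\bar Y)>0$ for every nonzero $N\in\mathrm{LOP}$, so $M(\bar Y)\in\operatorname{int}\mathrm{SEP}$. The semidefinite and scalar constraints of $\mathcal S$ also hold strictly at $\bar Y$. Conic duality therefore gives
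$$
f=\psi+\alpha Q_B+\beta Q_K+u^TNv,
$$
where $\psi$ is a sum of squares, $\alpha,\beta\ge0$ and $N\in\mathrm{LOP}$.

All four terms are nonnegative on $C$. Evaluating at $P'$ gives $\alpha=0$. Evaluating at $P$ gives $\beta=0$ and $u(P)^TNv(P)=0$. Since $N^Tu(P)\in\mathrm{SOC}$ and $v(P)\in\operatorname{int}\mathrm{SOC}$, we get $N^Tu(P)=0$.

For each $t\in\mathrm{SOC}$, the vector $Nt\in\mathrm{SOC}$ is thus orthogonal to $(1,P)$, so it is a multiple of $(1,-P)$. Because SOC spans $\mathbb R^{n+1}$, the polynomial $u^TNv$ is divisible by $l_P$. Hence $f=\psi\ge0$ on $\{l_P=0\}$, a contradiction. ∎

## 3 Planar Wedges

In this section, $n=2$ and $\sigma(c)=0$. Then $\|b\|>1$, and $K$ is a wedge with apex $c$ and opening angle $2\arccos(1/\|b\|)$.

Let $y_1,y_2$ be the unit directions of its sides, and write $z-c=\xi_1(z)y_1+\xi_2(z)y_2$. Since $b^Ty_i=1$, we have
$$
v=\xi_1\,(1,y_1)+\xi_2\,(1,y_2),\qquad Q_K=2(1-y_1^Ty_2)\,\xi_1\xi_2.
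$$
Consequently, $Y\in\mathcal S$ whenever
$$
X\succeq xx^T,\qquad\operatorname{tr}X\le1,\qquad Y[\xi_1\xi_2]\ge0,\qquad Y[\xi_1u],\,Y[\xi_2u]\in\mathrm{SOC}.\tag{5}
$$

If $\|c\|<1$, let $U$ and $V$ be the points where the sides meet the unit circle. Let $h$ be the affine function with $h(U)=h(V)=0$ and $h(c)=-1$. For a unit vector $P$, define
$$
f_P:=h\,l_P+\frac{l_P(c)}{Q_B(c)}\,Q_B.
$$

**Lemma 6.** *Let $\|c\|<1$. Then $f_P$ is nonnegative on $C$ and vanishes at $c$, $U$, $V$ and $P$. If $P\in\operatorname{int}K$, then $Y_1[f_P]<0$ for some $Y_1\in\mathcal S$.*

*Proof.* The four zeros are immediate, as is nonnegativity on $C\cap\{h\ge0\}$. The rest of $C$ lies in the triangle with vertices $c,U,V$. A quadratic vanishing at these vertices is a combination of the three products of distinct barycentric coordinates. It therefore suffices to check the edges, and the edge $[U,V]$ is already covered.

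On the line $c+t(U-c)$, we have $f_P=\alpha t(1-t)$ for some $\alpha$. This line meets the circle again at some $t<0$, where $h<0$ and hence $f_P\le0$. Thus $\alpha\ge0$. The same argument applies to $[c,V]$.

Finally, $f_P<0$ at every point of $\{l_P=0\}$ other than $P$. The last claim follows from Lemma 5 with $P'=c$. ∎

For $\|c\|>1$, part (a) below is a case of the result of Burer and Yang [5] on non-intersecting linear constraints. We include it because both parts share a proof.

**Proposition 1.** *(a) If $\|c\|\ge1$, then $\mathcal G(C)=\mathcal W$.*

*(b) If $c=0$, then $\mathcal G(C)=\{Y\in\mathcal W:Y[f_P]\ge0\text{ for all }P\in\partial B\cap K\}$.*

*Proof.* The inclusions from left to right follow from the definitions and Lemma 6.

We first claim that every $Y\in\mathcal W$ with $X=xx^T+yy^T$ lies in $\mathcal G(C)$. By Lemma 2, $x\in C$, so we may assume $y\ne0$. Then $\|x\|<1$, and the line $x+ty$ crosses the circle twice. The interval $[t_-,t_+]:=\{t:x+ty\in C\}$ is cut out by the two sides of the wedge and the tangents at the two crossing points. Hence there are affine $l,l'$, nonnegative on $C$, that restrict to $t-t_-$ and $t_+-t$. Lemma 2 gives
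$$
0\le Y[ll']=-t_-t_+-1.
$$
The distribution on $\{t_-,t_+\}$ with mean $0$ has variance $-t_-t_+\ge1$. Mixing it with the point mass at $0$ gives mean $0$ and variance $1$, which represents $Y$. This proves the claim.

Now let $Y\in\mathcal W$ have $\Sigma:=X-xx^T\succ0$. Then $x\ne c$. Otherwise the top left entry $\sigma(x)$ of $M(Y)$ would vanish, so $M(Y)=0$ by Fact B, although its lower right block would be $\Sigma$. Define
$$
Y_\gamma:=\frac{Y-\gamma\delta_c}{1-\gamma},\qquad 0\le\gamma\le\gamma^*:=\frac1{1+(x-c)^T\Sigma^{-1}(x-c)}<1.
$$
The matrix $Y_\gamma[uu^T]$ is positive semidefinite on this interval and singular at $\gamma^*$. Since $v(c)=0$, we have $Y_\gamma\in\mathcal W$ whenever $Y_\gamma[Q_B]\ge0$.

(a) Here $Q_B(c)\le0$, so $Y_{\gamma^*}\in\mathcal W$. By the claim,
$$
Y=\gamma^*\delta_c+\sum_iw_i\delta_{z_i}\qquad\text{with } w_i>0,\ z_i\in C.
$$
If $\|c\|=1$, we are done. Otherwise, split $\gamma^*=\sum_i\gamma_i$ with $\gamma_i$ proportional to $w_iQ_B(z_i)$. Since $Y[Q_B]\ge0$, each point $(\gamma_i\delta_c+w_i\delta_{z_i})/(\gamma_i+w_i)$ has trace at most $1$ and therefore lies in $\mathcal W$. The claim places each of these points in $\mathcal G(C)$.

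(b) Suppose that $Y$ also satisfies the stated inequalities. If $Y_{\gamma^*}[Q_B]\ge0$, the claim finishes the proof because $0\in C$. Otherwise, choose $\gamma$ with $Y_\gamma[Q_B]=0$. Since $f_P(0)=0$, we obtain $Y_\gamma[h\,l_P]\ge0$ for all $P\in\partial B\cap K$, where now $h=b^Tz-1$.

A unit vector $P\notin K$ has $b^TP<1$, so $l_P$ is nonnegative at $U$, $V$ and $b$. The triangle with these vertices is defined by $l_U,l_V,h\ge0$. Thus $l_P$ is a nonnegative combination of these three functions, and again $Y_\gamma[h\,l_P]\ge0$. It follows that $Y_\gamma[hu]\in\mathrm{SOC}$. Fact A gives $Y_\gamma\in\mathcal G(B\cap\{h\ge0\})\subseteq\mathcal G(C)$, so $Y\in\mathcal G(C)$. ∎

### 3.1 Special case: sectors and the two conjectures

Let $r=a=0$ and $c=0$. Then $\mathcal F$ is a sector, $D=\{b^Tz\}$, and
$$
f_P=P^Tz+l_P\,b^Tz-\|z\|^2,\qquad Y[f_P]=b^Tx-\operatorname{tr}X-P^T(Xb-x).\tag{6}
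$$
So $Y[f_P]\ge0$ has the form (3) with $q=P^Tz$, $l=l_P$ and $m=1$. The inequality is valid at every opening angle. However, its multiplier $q$ can change sign on an obtuse sector, and the next theorem shows that no other choice of multipliers makes up for this.

**Theorem 2.** *Let $n=2$, $r=a=0$, $c=0$ and $\|b\|>1$. If $\|b\|\le\sqrt2$, then $\mathcal R_0\ne\mathcal R_1=\mathcal G$. If $\|b\|>\sqrt2$, then $\mathcal R_\infty\ne\mathcal G$.*

*Proof.* Lemma 6 gives $\mathcal R_0\ne\mathcal G$. If $\|b\|\le\sqrt2$, the opening angle is at most $\pi/2$, so $0\le P^Tz\le1$ on $\mathcal F$ for all $P\in\partial B\cap K$. By Lemma 2, $\mathcal R_0$ certifies $(P^Tz,l_P,1)$. Proposition 1(b) now gives $\mathcal R_1=\mathcal G$.

If $\|b\|>\sqrt2$, then $U^TV<0$. Choose $P\in\partial B\cap\operatorname{int}K$ close enough to $V$ that $P^TU<0$. Fix $w\in(0,1)$ with $P^T(wP+(1-w)U)<0$. For small $\varepsilon>0$, let
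$$
Y_0=(x_0,X_0):=\varepsilon\delta_0+w\delta_P+(1-w-\varepsilon)\delta_U.
$$
Then $Y_0[f_P]=0$ and $\operatorname{tr}X_0=1-\varepsilon$. Since $d=h+1$ and $h(P)>0$,
$$
\Phi_d(Y_0)=Y_0[hu]+\varepsilon u(x_0)=w\,h(P)\ u\Big(P+\frac{\varepsilon}{w\,h(P)}\,x_0\Big).
$$
As $\varepsilon\to0$, the product $P^Tx_0$ tends to a negative number. So for small $\varepsilon$, the argument of $u$ lies in $\operatorname{int}B\cap\operatorname{int}K$, and $Y_0$ is strictly stable. Lemmas 3 and 6 complete the proof. ∎

Thus Conjecture 1 of [7] holds after one round for angles up to $\pi/2$, and it fails even in the limit for every larger angle.

Conjecture 2 concerns $b=e:=(1,1)$. The valid cuts of [7, Theorem 3], taken over all their domains, are
$$
\operatorname{tr}X\le1-\|(Xe-x)_-\|,\qquad\operatorname{tr}X\le e^Tx-\|(Xe-x)_+\|,\tag{7}
$$
where the subscripts denote negative and positive parts.

**Corollary 1.** *For the quarter disc, $\mathcal R_0$ together with the second inequality of (7) equals $\mathcal G$. In particular, Conjecture 2 of [7] is true.*

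*Proof.* A unit vector $P\ge0$ satisfies $P^T(Xe-x)\le\|(Xe-x)_+\|$. Apply (6) and Proposition 1(b). ∎

Conjecture 1 also has a simple repair. By Lemma 6 and Proposition 1(b), every planar sector satisfies
$$
\mathcal G=\{Y\in\mathcal R_0:\ \|Xb-x\|\le b^Tx-\operatorname{tr}X\}.\tag{8}
$$
The validity of this constraint can also be deduced from the two SOC constraints of Burer's lifted formulation [2, Section 4.1].

**Verification of Example 1.** Here $b=(1,3)$, $U=(1,0)$ and $V=(-4/5,3/5)$. The objective is $5f_P$ for $P=(-3/5,4/5)$, so its minimum is $0$ by Lemma 6. Up to positive factors, $\xi_1=3z_1+4z_2$ and $\xi_2=z_2$. At the given point,
$$
X-xx^T=\begin{pmatrix}0.4984&-0.228\\-0.228&0.12\end{pmatrix}\succ0,\qquad\operatorname{tr}X=0.95,\qquad Y[\xi_1\xi_2]=0.28,
$$
$$
Y[\xi_1u]=(2.42,\,1.89,\,0.28),\qquad Y[\xi_2u]=(0.2,\,-0.12,\,0.16).
$$
So (5) holds. Moreover, $\Phi_d(Y)=(0.19,\,-0.083,\,0.17)$. The vector $(-0.083,0.17)$ lies in $K$ and has squared norm $0.035789<0.19^2$. Hence $Y$ is stable, and $Y\in\mathcal R_\infty$ by Theorem 1.

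### 3.2 Special case: an apex away from the center

The positive half of Theorem 2 does not survive any small displacement of the apex.

**Proposition 2.** *If $n=2$, $\sigma(c)=0$ and $0<\|c\|<1$, then $\mathcal R_\infty\ne\mathcal G$.*

*Proof.* The points $c,U,V$ are not collinear, so one of $U,V$ is linearly independent of $c$. Call it $U$, and take $P\in\partial B\cap\operatorname{int}K$. Lemma 1 gives $d(U)>1$ and $d(P)>1$ for each $d\in D$. The open segment $(U,P)$ lies in $\operatorname{int}C$, and its points near $U$ have norm greater than $r$. So Lemma 4, with $P'=U$, gives a strictly stable $Y_0$ with $Y_0[f_P]=0$. Apply Lemmas 3 and 6. ∎

## 4 The General Case

Two more obstructions complete the picture. The first uses a product of two supporting functions minus a square. Yang and Burer [14] used inequalities of this kind for the two-trust-region subproblem.

**Proposition 3.** *Suppose that neither of $B$ and $K$ contains the other. If $n\ge3$ or $\sigma(c)\ne0$, then $\mathcal R_\infty\ne\mathcal G$.*

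*Proof.* A segment from $\hat x$ to a point of $K\setminus B$ contains a point $P\in\partial B\cap\operatorname{int}K$. Since $K$ is convex and does not contain $B$, some unit vector lies outside $K$. The connected set $\{z:r<\|z\|<1,\ z\ne c\}$ therefore meets both $\operatorname{int}K$ and the complement of $K$. So it contains a point $P'\in\partial K$.

Put
$$
s:=\frac{P'-c}{\|P'-c\|},\qquad\Pi:=I-ss^T,\qquad l'(z):=\sigma(z)-s^T(z-c).
$$
The function $l'$ is nonnegative on $K$, positive at $P$ and zero at $P'$. On $K$ we have
$$
\|\Pi(z-c)\|^2\le\sigma(z)^2-\big(s^T(z-c)\big)^2\le2\sigma(z)\,l'(z).\tag{9}
$$
Let $L$ be the span of $l'$ and the components of $\Pi(z-c)$. Every function in $L$ vanishes at $P'$. Its dimension is at least $n-1$, and it is $n$ if $l'(c)=\sigma(c)\ne0$. In either case of the hypothesis, $\dim L\ge2$, so some nonzero $p\in L$ also vanishes at $P$.

By (9) and compactness, $p^2$ is at most a constant times $l'$ on $C$. Since $\|z-P\|^2\le2l_P(z)$ on $B$, it is also at most a constant times $l_P$. Furthermore, $l_P$ and $l'$ have no common zero in $C$. So there are $\kappa,\mu>0$ such that
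$$
p^2\le\kappa\min\{l_P,l'\}\quad\text{and}\quad\max\{l_P,l'\}\ge\mu\qquad\text{on }C.
$$
It follows that
$$
f:=l_P\,l'-(\mu/\kappa)\,p^2
$$
is nonnegative on $C$ and vanishes at $P$ and $P'$.

Because $p(P')=0\ne l_P(P')$, the function $p$ is not a multiple of $l_P$. So $f$ is negative somewhere on $\{l_P=0\}$, and Lemma 5 gives $Y_1\in\mathcal S$ with $Y_1[f]<0$.

Lemma 1 gives $d(P')>\|P'\|^2$ and $d(P)\ge1>\|P'\|^2$. The open segment $(P',P)$ lies in $\operatorname{int}C$, and $\|P'\|>r$. Lemmas 4 and 3 now apply. ∎

The second obstruction comes from the lower bound on the norm. We say that the *hollow is cut* if $r>0$ and the sphere $\{\|z\|=r\}$ contains both a point of $\operatorname{int}K$ and a point outside $K$.

**Proposition 4.** *If the hollow is cut, then $\mathcal R_\infty\ne\mathcal G$.*

*Proof.* Take $P'\in\operatorname{int}K$ and $P''\notin K$, both of norm $r$, and let $z(t):=P'+t(P'-P'')$. This line meets $C$ for $t$ in an interval $[t_-,t_+]$ with $-1<t_-<0<t_+$. It meets $\mathcal F$ exactly for $t\in[0,t_+]$, and $z(t)\in\operatorname{int}\mathcal F$ for $0<t<t_+$.

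Put $P:=z(t_+)$. Lemma 1 gives $d(P')>r^2$ and $d(P)\ge\|P\|^2>r^2$, so Lemma 4 applies for some small $w>0$. For small $\varepsilon>0$, the point
$$
Y:=(1-w)\delta_{z(-\varepsilon)}+w\delta_P
$$
lies in $\mathcal G(C)\subseteq\mathcal S$, and hence in $\mathcal R_\infty$ by Lemma 3.

Suppose $Y$ were a convex combination of points $\delta_z$ with $z\in\mathcal F$. The squared distance to the line has linearization zero at $Y$, so all these $z$ would lie on the line. The average of $t(t_+-t)$ over them would then be nonnegative. But this average is determined by $Y$ and equals $-(1-w)\varepsilon(t_++\varepsilon)<0$. ∎

We can now state the main result.

**Theorem 3.** *Let $n\ge2$, let (1) be strictly feasible with $R=1$, and let $\mathcal R_0$ satisfy (2).*

*(i) We have $\mathcal R_0=\mathcal G$ if the hollow is not cut and one of the following holds:*

- *$B\subseteq K$;*
- *$K\subseteq B$;*
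- *$n=2$, $b^Tc=a$ and $\|c\|\ge1$.*

*(ii) We have $\mathcal R_0\ne\mathcal R_1=\mathcal G$ if $n=2$, $r=a=0$, $c=0$ and $\|b\|\le\sqrt2$.*

*(iii) In every other case, $\mathcal R_\infty\ne\mathcal G$.*

*In particular, for $n\ge3$, we have $\mathcal R_\infty=\mathcal G$ if and only if $\mathcal R_{\rm shor}=\mathcal G$.*

*Proof.* (i) If $B\subseteq K$, then $C=\{Q_B\ge0\}$. If $K\subseteq B$, then $\|b\|<1$ by boundedness, and $\sigma(c)>0$ by strict feasibility. No point then satisfies $\|z-c\|\le-\sigma(z)$, so $C=\{Q_K\ge0\}$ with $Q_K$ strictly concave. Fact A in these two cases, and Proposition 1(a) in the third, give
$$
\mathcal R_0\subseteq\mathcal G(C)\cap\{\operatorname{tr}X\ge r^2\}.
$$
In the first two cases, this uses only the Shor constraints.

It remains to show that the right-hand side lies in $\mathcal G$. This is clear if $r=0$. If the inner sphere misses $\operatorname{int}K$, then the connected set $\operatorname{int}K$ lies outside it, so $\mathcal F=C$.

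Otherwise the inner sphere lies in $K$, because the hollow is not cut. The inclusion is then a case of the theorem of Yang, Anstreicher and Burer [13], and it has a short proof here. Represent $Y$ by a finite distribution on $C$. Group all the mass at points of norm less than $r$ with enough of the remaining mass to make the group's mean squared norm $r^2$. By Fact A for the inner ball, this group can be replaced by a distribution on the inner sphere with the same first and second moments.

(ii) This is Theorem 2.

(iii) By Proposition 4, we may assume that the hollow is not cut. Since (i) does not apply, neither of $B$ and $K$ contains the other. By Proposition 3, we may assume $n=2$ and $\sigma(c)=0$, and then $\|c\|<1$. By Proposition 2, we may assume $c=0$, so $a=0$. A wedge with apex $0$ cuts every hollow, so $r=0$. Since (ii) does not apply, $\|b\|>\sqrt2$, and Theorem 2 finishes the proof.

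For $n\ge3$, only the first two cases of (i) give $\mathcal R_\infty=\mathcal G$, and there the Shor constraints suffice. ∎

## 5 The Remaining Gap

Theorem 3 says when a gap remains. We now show that the cuts may close none of it, and that it may be arbitrarily large relative to the objective.

### 5.1 Special case: $r=0$ and $\|c\|\ge R$

**Theorem 4.** *If $r=0$ and $\|c\|\ge1$, then $\mathcal R_\infty=\mathcal R_0$. The threshold is sharp: for every $c\in\mathbb R^2$ with $\|c\|<1$, there is an instance with $r=0$ and $\mathcal R_1\ne\mathcal R_0$.*

*Proof.* Let $\|c\|\ge1$ and $z\in\mathcal F$, and put $t:=c^Tz/\|c\|\in[-1,1]$. Then $\sigma(z)\ge\|z-c\|\ge\|c\|-t$, so
$$
d_0(z)-1\ge(\|c\|-1)(1+t)\ge0.
$$
For $Y\in\mathcal R_0$ and affine $l\ge0$ on $\mathcal F$, Lemma 2 gives $Y[ld_0]\ge l(x)\ge l(x)\operatorname{tr}X$. Thus every point of $\mathcal R_0$ is stable, and Theorem 1 applies.

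For sharpness, write $c=\|c\|U$ with $\|U\|=1$. Take a wedge with apex $c$ whose first side passes through $U$, and choose $P\in\partial B\cap\operatorname{int}K$. Let
$$
Y:=\tfrac12\delta_P+(\tfrac12-\varepsilon)\delta_U+\varepsilon\delta_{-U}.
$$
We have $\xi_2(\pm U)=0$, and $Y[\xi_1u]\in\operatorname{int}\mathrm{SOC}$ at $\varepsilon=0$. So (5) holds for small $\varepsilon>0$, and $Y\in\mathcal R_0$.

The set $\mathcal R_0$ certifies $(2-l_P,l_P,2)$. Since $\operatorname{tr}X=1$, the corresponding cut requires $Y[l_P(d_0-1)]\ge0$. But $d_0(U)=1$ and $d_0(c)=\|c\|^2<1$, so $d_0(-U)<1$. Therefore
$$
Y[l_P(d_0-1)]=\varepsilon\,l_P(-U)\big(d_0(-U)-1\big)<0.\qquad∎
$$

For example, two unit balls whose centers are at a distance in $[1,2)$ have $\mathcal R_\infty=\mathcal R_0\ne\mathcal G$ in every dimension $n\ge2$.

Theorem 4 also bears on the experiments in [7, Section 5]. If $c$ is standard normal, as in the generator described there, then
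$$
\Pr(\|c\|<1)\le\frac{2^{-n/2}}{\Gamma(n/2+1)}.
$$
The right-hand side is $1/48$ for $n=6$ and $1/3840$ for $n=10$. When $r=0$, it bounds the probability that any cut can improve $\mathcal R_{\rm shor}\cap\mathcal R_{\rm ksoc}$. This suggests that the growth of $\|c\|$ explains why the cuts fade with $n$ in the two-ball experiments, while no such decline is reported for $c=0$.

### 5.2 An unbounded relative gap for $r>0$

**Theorem 5.** *Let $n\ge2$ and $0<\varepsilon<1/6$, and take*
$$
R=1,\qquad r=1-\varepsilon,\qquad c=\tfrac3{10}e_1+\tfrac35e_2,\qquad b=-\tfrac35e_1,\qquad a=-\tfrac12.
$$
*The objective $f(z):=-(1-z_2)^2$ takes values in $[-8\varepsilon^2,0]$ on $\mathcal F$. For every admissible $\rho$, the minimum of $Y[f]$ over $\mathcal R_\infty$ is at most $-\varepsilon/6$. Hence the limiting gap, divided by the range of $f$ on $\mathcal F$, is at least $1/(48\varepsilon)-1$.*

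*Proof.* Put $t:=1-z_2$. The set $K$ is the ellipsoid
$$
\tfrac{16}{25}z_1^2+\sum_{j\ge3}z_j^2\le\tfrac45t-t^2,
$$
and $(1-\varepsilon/2)e_2$ is strictly feasible. On $K$ we have $t\ge0$ and
$$
\|z\|^2\le(1-t)^2+\tfrac{25}{16}\big(\tfrac45t-t^2\big)\le1-\tfrac34t.
$$
So $t\le\frac43(1-r^2)\le\frac83\varepsilon$ on $\mathcal F$, which proves the first claim.

Let $P:=e_2$, $P':=\frac56e_2$ and
$$
Y:=(1-6\varepsilon)\delta_P+6\varepsilon\delta_{P'}\in\mathcal G(C).
$$
Then $x=re_2$, so $\tau:=\operatorname{tr}X\in[r^2,1)$ and $Y\in\mathcal R_0$. Also $Y[f]=-\varepsilon/6$.

Since $P\in\mathcal F$, we have $\rho\ge3r/5$. On the $z_2$-axis, $d_0=\frac12+\frac35z_2$ and $d_r-d_0=\rho-r/2\ge0$. Thus each $d\in D$ satisfies
$$
0<d(P')-\tau<d(P)-\tau.
$$
It follows that $\Phi_d(Y)$ is a positive multiple of $u(y)$ for some $y$ on the segment $[x,P]\subseteq\mathcal F$. So $Y$ is stable, and Theorem 1 gives $Y\in\mathcal R_\infty$. ∎

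## 6 Conclusions

For strictly feasible instances with $n\ge2$, the bootstrapped cuts of [7] complete an inexact starting relaxation of the form (2) only on sectors of the disc with angle at most $\pi/2$. On those sectors, a single round of cuts with linear multipliers suffices. On every other inexact instance, neither further rounds nor the Lorentz separability constraint recovers $\mathcal G$, so different inequalities are needed. For planar sectors, the one constraint in (8) is enough.

These lower bounds concern this family of cuts and do not rule out other exact formulations, such as those in [2, 9]. They also leave the optimal power flow result of [6, 7] intact, since that result describes a projection of the lifted hull of a different set.

Two questions remain open here. For $r>0$, Theorem 1 gives only an inner description of $\mathcal R_\infty$, and an explicit formula would be of interest. For $r=0$, we do not know the largest possible ratio of the limiting gap to the range of the objective.
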